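\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\dist}{dist}

\title[Quasi-convex optimization with high confidence]{On solving quasi-convex smooth problems with high confidence by a comparison oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In many learning problems, the only feedback on an objective $f$ is which of two points is better. For smooth strictly quasi-convex $f$ on $\R^n$, Gasnikov et al.\ use $\cO((nD^2/\eps^2)\log(nD/\eps))$ such comparisons to generate a sequence in which some point is an $\eps$-solution in Nesterov's measure $v_f$. Here $D$ bounds the distance to a minimizer. Their method does not tell which point this is. We give an algorithm that returns a single point, which is an $\eps$-solution with probability $1-\beta$, after
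\[
\cO\left(n\min\left\{\frac{D^2}{\beta\eps^2},\ \frac{D^4}{\eps^4}\,\frac{\log(1/\beta)}{\log(D/\eps)}\right\}\right)
\]
comparisons, plus a term that is independent of $n$ and polylogarithmic in the smoothness parameters. The algorithm steers the gradient at its last iterate towards a random combination of orthogonal directions. For constant $\beta$, the leading term is optimal up to a constant factor. We also prove that, if the bound may not depend on the smoothness parameters at all, the complexity in high dimension is $\Theta(nD^2/(\beta\eps)^2)$ for functions with a unique minimizer.
\end{abstract}

\maketitle

\section{Introduction}

Many objectives in machine learning can be neither differentiated nor evaluated. A user, for example, can say which of two outputs is preferable without assigning a number to either. Such feedback is modeled by a \textit{comparison oracle}, which reports only the order of two function values.

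For smooth convex functions on $\R^n$, this oracle was studied in \cite{Karabag,Saha,ZhangLi}. In \cite{ZhangLi}, comparisons were used to estimate gradient directions. This leads to $\widetilde{\cO}(n/\eps)$ queries by normalized descent and to $\widetilde{\cO}(n^2)$ queries by cutting planes, where $\widetilde{\cO}$ hides logarithmic factors. The estimator was sharpened in \cite{Tao}, and the accelerated bound $\widetilde{\cO}(n/\sqrt\eps)$ was obtained in \cite{RM}. For Lipschitz convex functions, $n\min\{n,\eps^{-2}\}$ queries are necessary up to logarithmic factors, even with exact function values \cite{ZZQL}.

For quasi-convex functions, the classical method is normalized gradient descent \cite{Nesterov84,Hazan}. Its progress is measured by $v_f(x,x_*)$, the distance from a minimizer $x_*$ to the hyperplane tangent to the level set at $x$. Gasnikov et al.\ \cite[Problem 4.1]{G} posed the problem of finding, by comparisons, a point with $v_f\le\eps$. Their main theorem gives, after $\cO((nD^2/\eps^2)\log(nD/\eps))$ queries, a sequence of $18D^2/\eps^2$ points that contains one. Scheinberg and Xiong \cite{SX} later obtained $\widetilde{\cO}(nD^2/\eps^2)$ queries, with adaptive methods, for the distance from the minimizers to the level set itself. That measure is weaker than $v_f$, and it is smallest at the point with the best function value.

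The measure $v_f$ has no such monotonicity. For $f(x)=x_1^2+\eta x_2^2$ with small $\eta$, the point $(0,D)$ has a lower value than $(\eps,0)$, but their errors $v_f$ are $D$ and $\eps$. So comparing the points of the sequence does not single out a solution. Let $L$ be the smoothness constant, and let $\gamma$ bound the gradient norm from below outside the set of $\eps$-solutions. Known techniques suggest three ways to return one point with failure probability $\beta$.
\begin{itemize}
\item A random iterate and Markov's inequality cost $\widetilde{\cO}(nD^2/(\beta\eps)^2)$ queries.
\item Descending until the best point has gradient norm below $\gamma$ costs $\widetilde{\cO}(nL^2D^2/\gamma^2)$ queries. The ratio $L/\gamma$ is absent from the bound of \cite{G} and can be arbitrarily large.
\item Cutting planes cost $\widetilde{\cO}(n^2)$ queries.
\end{itemize}

In this paper we avoid all three losses. Our main result (Theorem \ref{thm:main}) solves the problem with
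\begin{equation}\label{eq:main}
\begin{gathered}
\cO\left(nN+N^3\log^3\left(N+\frac{LD}{\gamma}\right)\right)\ \text{comparisons, where}\\
N=\Theta\left(\min\left\{\frac{D^2}{\beta\eps^2},\ \frac{D^4}{\eps^4}\,\frac{\log(1/\beta)}{\log(D/\eps)}\right\}\right).
\end{gathered}
\end{equation}
For constant $\beta$, the leading term is the bound of \cite{G} without its logarithm, now for a single point. As $\beta\to0$, it grows like $\log(1/\beta)$ instead of $1/\beta^2$. We know of no earlier bound for this problem that is linear in $n$ and polylogarithmic in both $1/\beta$ and $L/\gamma$.

We complement this with three results on optimality. For constant $\beta$, the term $nD^2/\eps^2$ is optimal. Among bounds that do not involve $L/\gamma$, the optimal one in high dimension is $\Theta(nD^2/(\beta\eps)^2)$, so $L/\gamma$ cannot be deleted from \eqref{eq:main} (Theorems \ref{thm:free} and \ref{thm:lower}). Finally, at high confidence, $D^4/\eps^4$ iterations are necessary for methods that search in the span of their gradients (Theorem \ref{thm:span}).

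Some questions remain open. We have no matching lower bound on comparisons when $\beta$ is small and $L/\gamma$ is moderate. The second term in \eqref{eq:main} is of lower order only when $n$ exceeds $N^2$ times a polylogarithm. Also, our methods are randomized, use exact arithmetic with very small comparison steps, and are not designed to save running time.

The rest of the paper has four sections. Sect.~\ref{sec:basics} fixes the setting. Sect.~\ref{sec:directions} provides the subroutines. Sect.~\ref{sec:method} presents the algorithm and its analysis, and Sect.~\ref{sec:lower} proves the lower bounds.

\section{Basic definitions and facts}\label{sec:basics}

The norm is Euclidean, as the convergence proof in \cite{G} also requires, and $\B_r$ is the ball of radius $r$ about the origin. A function is $L$-smooth if its gradient is $L$-Lipschitz. We minimize $f:\R^n\to\R$, starting from the origin, and fix a minimizer $x_*$ with $\|x_*\|\le D$.

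\begin{definition}[Strict quasi-convexity \cite{Hazan,G}]
A differentiable $f$ is quasi-convex if its sublevel sets are convex or, equivalently, if $f(z)\le f(x)$ implies $\ip{\nabla f(x)}{z-x}\le0$. It is strictly quasi-convex if, moreover, $\nabla f$ vanishes only at global minimizers.
\end{definition}

All our functions are strictly quasi-convex. They satisfy
\begin{equation}\label{eq:pseudo}
\ip{\nabla f(x)}{z-x}\ge0\quad\Longrightarrow\quad f(z)\ge f(x).
\end{equation}
Indeed, if $f(z)<f(x)$, then $\nabla f(x)\ne0$ and $f(z+t\nabla f(x))<f(x)$ for some $t>0$. Hence $\ip{\nabla f(x)}{z-x}\le-t\|\nabla f(x)\|^2<0$.

Write $\dir a=a/\|a\|$ and $\dir 0=0$. We often use $\|\dir a-\dir b\|\le2\|a-b\|/\|a\|$. For a subspace $E$ with orthogonal projector $P_E$, put
\[
g(x)=\dir\nabla f(x),\qquad g_E(x)=\dir(P_E\nabla f(x)).
\]
Nesterov's measure is $v_f(x,x_*)=\ip{g(x)}{x-x_*}\ge0$.

In \cite{G}, a bound $\|\nabla f\|\ge\gamma$ is imposed at all points. Since it cannot hold at $x_*$, we use the following weaker form, with an arbitrary $\gamma>0$:
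\begin{equation}\label{eq:gamma}
v_f(x,x_*)>\eps\quad\Longrightarrow\quad\|\nabla f(x)\|\ge\gamma.
\end{equation}

\begin{definition}[Comparison oracle \cite{ZhangLi}]
Given $(x,y)$, the oracle returns $1$ if $f(x)>f(y)$ and $-1$ if $f(x)<f(y)$. Ties are resolved by an arbitrary fixed rule.
\end{definition}

We need two published inequalities. By Gr\"unbaum's theorem \cite{Grunbaum}, each side of a hyperplane through the centroid of a convex body contains at most the fraction $1-1/\mathrm e$ of its volume. By the Kearns--Saul inequality \cite{KS,BK}, a Bernoulli variable $\xi$ with mean $q<1/2$ satisfies
\begin{equation}\label{eq:KS}
\mathbb E\exp(\lambda(\xi-q))\le\exp\left(\frac{(1-2q)\lambda^2}{4\log((1-q)/q)}\right)\qquad\forall\lambda\in\R.
\end{equation}

\section{Gradient directions and subspace search by comparisons}\label{sec:directions}

A \textit{sign query} at $x$ in direction $u$ returns some $s\in\{-1,1\}$ with $s\ip{\nabla f(x)}{u}\ge0$. This is the directional preference of \cite{Karabag}. Its usual simulation by a comparison is unreliable where the gradient is small. One random shift of the origin removes this difficulty.

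\begin{lemma}\label{lem:shift}
Consider an algorithm that always makes at most $T$ queries, each a comparison or a sign query. Let $o$ be uniform in $\B_D$, let $\beta_0>0$, and put $h=\beta_0D2^{-T}/n$. Run the algorithm on $f(o+\cdot)$, answering each sign query $(x,u)$, $\|u\|=1$, by comparing $o+x+hu$ with $o+x$. Then all answers are correct with probability at least $1-\beta_0$.
\end{lemma}

\begin{proof}
Let $\psi$ be the restriction of $f$ to a line with direction $u$. If $\psi'(t)>0$, then $\psi(t+h)>\psi(t)$. So the answer at $t$ can be wrong only if $\psi'(t)<0$ and $\psi(t+h)\ge\psi(t)$. Suppose this holds at two points $t$ and $t'>t+h$. Then $\psi(t_1)<\psi(t+h)$ for some $t_1\in(t,t+h)$. Also $\psi(t')<\psi(t+h)$, because $\psi'(t')<0$. This contradicts quasi-convexity on $[t_1,t']$.

Thus the points giving wrong answers meet every such line in a set of length at most $h$. A fixed query is therefore answered wrongly with probability at most $h\operatorname{vol}_{n-1}(\B_D\cap u^\perp)/\operatorname{vol}_n(\B_D)\le hn/D$. Once the internal randomness is fixed, the decision tree of the algorithm contains fewer than $2^T$ queries, and it does not depend on $o$. A union bound finishes the proof.
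\end{proof}

Accordingly, we analyze runs in which all wrong answers have been corrected. This costs $\beta_0$ in probability and replaces $D$ by $2D$.

Part (a) of the next lemma is the scheme of \cite{ZhangLi}. Part (b) uses the averaging estimator of one-bit sensing \cite{PV}, which was applied to comparisons in \cite{Cai,Saha}.

\begin{lemma}\label{lem:dir}
Let $\dim E=k$ and $g_E(x)\ne0$.
\begin{itemize}
\item[(a)] For $0<\delta<1$, a unit vector of $E$ within $\delta$ of $g_E(x)$ can be found by $\cO(k\log(2k/\delta))$ sign queries.
\item[(b)] Let $0<a\le1/2$ and $N,\ell\ge1$, and let $w\in\B_1$ be fixed but unknown. By $\cO((k+N\ell)/a^2)$ sign queries one finds $p\in E$ such that, with probability at least $1-\exp(-\ell)$,
\[
\|p-g_E(x)\|\le a,\qquad|\ip{p-g_E(x)}{w}|\le N^{-1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix an orthonormal basis of $E$. Find the signs of the coordinates of $g_E(x)$, and then a coordinate of largest modulus, by $2k-1$ queries. Find the ratio of each other coordinate to this one, within $\delta/(2\sqrt k)$, by bisection. Normalize the resulting vector.

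(b) Query independent standard Gaussian directions $u_1,\dots,u_m\in E$. With the answers $s_i$, put $p=\sqrt{\pi/2}\,m^{-1}\sum s_iu_i$. We have $s_iu_i=|Z_i|g_E(x)+G_i$, where $Z_i$ is standard normal and $G_i$ is an independent standard Gaussian vector in $E\cap g_E(x)^\perp$. Hence $\mathbb Ep=g_E(x)$. By Gaussian concentration, with the required probability, the two errors are $\cO(\sqrt{(k+\ell)/m})$ and $\cO(\sqrt{\ell/m})$.
\end{proof}

Whatever the answers are, (a) returns a unit vector and (b) almost surely returns a nonzero vector. The last subroutine is the center-of-gravity method with estimated cuts; compare \cite{ZhangLi,RM}.

\begin{lemma}\label{lem:solver}
Let $f$ be $L$-smooth, $\|x_*\|\le1$, $R\ge2$ and $0<\delta\le1/4$. Let $Q\subset\B_R$ be a convex body in a $k$-dimensional subspace $E$. Then $\cO(k^2\log^2(k/\delta))$ queries give $y\in Q$ with $f(y)\le\min_Qf+8LR^2\delta$.
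\end{lemma}

\begin{proof}
Start with $Q$. At the centroid $z$ of the current body, compute a $\delta$-estimate $e$ of $g_E(z)$ and discard all $z'$ with $\ip{e}{z'-z}>0$. After $\cO(k\log(1/\delta))$ steps, the volume is below $\delta^k\operatorname{vol}Q$. Return the best centroid.

If $g_E(z)=0$ at some centroid, then $z$ minimizes $f$ on $E$ by \eqref{eq:pseudo}. Otherwise, let $y_*$ minimize $f$ on $Q$. Some $z'\in y_*+\delta(Q-y_*)$ was discarded at some centroid $z$. Then $z''=z'+2R\delta g_E(z)$ satisfies $\ip{g_E(z)}{z''-z}\ge0$, so $f(z)\le f(z'')$. Finally, $\|z''-y_*\|\le4R\delta$, and $\|\nabla f\|\le2LR$ on $\B_{3R/2}$.
\end{proof}

\section{Quasi-convex optimization with high confidence by comparisons}\label{sec:method}

We consider Problem 4.1 of \cite{G} with a prescribed failure probability.

\begin{problem}\label{prob}
Given $0<\eps\le D/2$, $0<\beta\le1/2$ and a comparison oracle for $f$, return one point $\widehat x$ such that $v_f(\widehat x,x_*)\le\eps$ with probability at least $1-\beta$.
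\end{problem}

The idea is to treat the two terms of $v_f=\ip{g(x)}{x}-\ip{g(x)}{x_*}$ separately. Minimization over a growing subspace $E$ keeps the first term almost nonpositive. This device goes back to Nemirovski's subspace methods (see \cite{NY,NZ}). Its implementation by comparisons over a large ball appears in \cite{RM}.

The new part concerns the second term. We move inside $E$ so that $g_E$ stays almost fixed, until the gradient has a component of prescribed size outside $E$. This component is always added to $E$, but the move is accepted only with a small probability. The final gradient then combines a sparse random selection of orthogonal directions. By Bessel's inequality and a martingale bound, it is nearly orthogonal to $x_*$.

Apply the shift of Lemma \ref{lem:shift} and take $2D$ as the unit of length, so that $\|x_*\|\le1$. Until Theorem \ref{thm:main}, $L$ and $\gamma$ refer to the rescaled function. Put
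\begin{equation}\label{eq:param}
\begin{gathered}
\alpha=\frac{\eps}{72D},\qquad
N=\left\lceil50\min\left\{\frac1{\alpha^2\beta},\ \frac{\log(1/\beta)}{\alpha^4\log(1/\alpha)}\right\}\right\rceil,\\
K=\left\lceil\max\left\{\frac{6N}{\alpha},\frac L\gamma\right\}\right\rceil,\qquad R=K^3,\qquad\delta=K^{-20}.
\end{gathered}
\end{equation}
The target accuracy is now $36\alpha$. Note that $\alpha\le1/144$, $\alpha^2N\ge50\log(1/\beta)>1$ and $K>10^6$. For the moment we assume $N<n$.

The state of the method is a subspace $E$, a point $x\in E\cap\B_R$ and a counter $\omega\in[\alpha^2,N+1]$. For a unit vector $e\in E$, let $\chi(y)$ be the probability that a sign query at $y$ in direction $2e/\sqrt\omega+u$ returns $1$, where $u$ is standard Gaussian in $E^\perp$. With $\Phi$ the standard normal distribution function,
\begin{equation}\label{eq:chi}
\chi(y)=\Phi(t(y)),\qquad t(y)=\frac{2\ip{g(y)}{e}}{\sqrt\omega\,\|P_{E^\perp}g(y)\|}\in[-\infty,\infty],
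\end{equation}
unless the fraction is $0/0$. Each occurrence of $\widehat\chi(y)$ denotes an empirical frequency from $\cO(\ell)$ fresh queries. It is within $0.01$ of $\chi(y)$ with probability at least $1-\exp(-\ell)$.

\begin{algorithm}[htp]
\caption{Candidate$(x,E,\omega)$.}\label{alg:cand}
\begin{algorithmic}[1]
\STATE Compute a $\delta$-estimate $e$ of $g_E(x)$ by Lemma \ref{lem:dir}(a). Put $J=1/\delta$ and
\[
Q_j=\{z\in E\cap\B_R:\ \ip ez\ge\ip ex-2R\delta j\}.
\]
\STATE Let $y_0=x$. For $1\le j\le J$, let $y_j$ be the better of $x$ and the output of Lemma \ref{lem:solver} on $Q_j$. Let $y(\cdot)$ be the piecewise linear path with $y(j)=y_j$. Vertices are computed only when needed.
\STATE $[t_-,t_+]\leftarrow[0,J]$.
\WHILE{$t_+-t_->\delta/(2R)$}
\STATE Let $t_0$ be the midpoint. If $\widehat\chi(y(t_0))\ge\Phi(1)$, then $t_-\leftarrow t_0$; otherwise $t_+\leftarrow t_0$.
\ENDWHILE
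\STATE Put $y=y(t_-)$ and compute a $\delta$-estimate $e'$ of $g_E(y)$.
\STATE Return $y$, and call it \textit{valid} if
\[
|\widehat\chi(y)-\Phi(1)|\le0.03,\qquad\|e'-e\|\le\tfrac1K,\qquad\ip{e'}{y}\le\ip ex_++\tfrac1K.
\]
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htp]
\caption{Comparison-based Subspace Descent with Random Acceptance.}\label{alg:main}
\begin{algorithmic}[1]
\STATE Estimate $g(0)$ by Lemma \ref{lem:dir}(b) with $a=\alpha$, obtaining $p_0$.
\STATE $x\leftarrow0$, $E\leftarrow\R p_0$, $\omega\leftarrow\alpha^2$.
\FOR{$i=1,\dots,N$}
\STATE $y\leftarrow$ Candidate$(x,E,\omega)$. If $y$ is not valid, stop and output $y$.
\STATE Draw $\xi_i\in\{0,1\}$ with mean $\alpha^2$. If $\xi_1+\dots+\xi_i>2\alpha^2N$, stop and output $x$.
\STATE Estimate $g_{E^\perp}(y)$ by Lemma \ref{lem:dir}(b), obtaining $p_i\in E^\perp$. Use $a=\alpha$ if $\xi_i=1$, and $a=1/2$ otherwise.
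\STATE $E\leftarrow E+\R p_i$. If $\xi_i=1$, \textit{accept}: $x\leftarrow y$, $\omega\leftarrow\omega+1$.
\ENDFOR
\STATE Output $x$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:main} computes $\cO(N\log K)$ randomized estimates. Call a run \textit{accurate} if every $\widehat\chi$, and every $p_i$ that estimates a nonzero vector, satisfies its error bounds, with $w=x_*$. For a suitable $\ell=N+\cO(\log K)$, this has probability at least $1-\exp(-N)$. The next three lemmas concern accurate runs. We begin with valid candidates.

\begin{lemma}\label{lem:valid}
Let $y$ be valid and $\nabla f(y)\ne0$. Then $g_E(y)\ne0$, and the angle $\phi$ between $g(y)$ and $E$ satisfies $3/2\le\sqrt\omega\tan\phi\le3$.
\end{lemma}

\begin{proof}
We have $|\chi(y)-\Phi(1)|\le0.04$. This excludes $g_E(y)=0$, which would give $\chi(y)=1/2$. Hence $\|g_E(y)-e\|\le\delta+1/K$ and $\ip{g_E(y)}{e}\ge0.99$. Since $\Phi(0.8)<\Phi(1)-0.04$ and $\Phi(1.2)>\Phi(1)+0.04$, the number $t(y)=2\ip{g_E(y)}{e}/(\sqrt\omega\tan\phi)$ lies in $[0.8,1.2]$.
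\end{proof}

Next we show that a candidate can be invalid only if it is already a solution.

\begin{lemma}\label{lem:invalid}
Suppose that $\nabla f(x)\ne0$ and
\begin{equation}\label{eq:inv}
\|P_{E^\perp}g(x)\|\le\alpha\min\{1,3/\sqrt\omega\},\qquad\ip{g_E(x)}{x}\le1/2.
\end{equation}
If the output $y$ of Algorithm \ref{alg:cand} has $\|\nabla f(y)\|\ge\gamma$, then it is valid.
\end{lemma}

\begin{proof}
\textit{Step 1: the path consists of near-minimizers.} Put $s=\ip ex_+\le1$, and $m_j=\min_{Q_j}f$ for $j\ge-1$. Let $j\ge0$ and $z\in Q_j\setminus Q_{j-1}$. Then $\ip ez\le R/2$, so $z+4\delta(Re-z)\in Q_{j-1}$. Since $\|\nabla f\|\le2LR$ on $\B_R$, this gives
\[
m_{j-1}\le m_j+16LR^2\delta.
\]
Every $z\in Q_{-1}$ has $\ip{g_E(x)}{z-x}\ge0$, so $f(x)\le m_{-1}$ by \eqref{eq:pseudo}. Together with Lemma \ref{lem:solver}, this shows $f(y_j)\le m_j+16LR^2\delta$ for all $j\ge0$. By quasi-convexity, every $z\in[y_{j-1},y_j]\subset Q_j$ has $f(z)\le m_j+32LR^2\delta$.

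For such $z$ and any $z'\in Q_j$, smoothness gives
\[
m_j\le f\big(z+4\sqrt\delta(z'-z)\big)\le f(z)-4\sqrt\delta\,\ip{\nabla f(z)}{z-z'}+32LR^2\delta.
\]
Hence $\ip{\nabla f(z)}{z-z'}\le16LR^2\sqrt\delta$.

\textit{Step 2: the gradients at the two final endpoints.} Let $y'=y(t_+)$. The path is $2R$-Lipschitz, so $\|y-y'\|\le\delta$. Therefore $\|\nabla f(y')\|\ge\gamma/2$ and $\|g(y)-g(y')\|\le2K\delta$. For $z\in\{y,y'\}$ and the corresponding $j$, Step 1 yields
\begin{equation}\label{eq:VI}
\ip{g(z)}{z-z'}\le\eta:=32K^{-3}\qquad\forall z'\in Q_j.
\end{equation}
The set $Q_j$ contains all points $se+u$ with $u\in E\cap\B_{R-1}$ and $\ip eu\ge0$. Maximizing over them, we get
\begin{equation}\label{eq:cone}
\ip{g(z)}{z}+(R-1)\dist(P_Eg(z),\R_+e)\le\eta+s\ip{g(z)}{e}.
\end{equation}
Since $\ip{g(z)}{z}\ge\ip{g(z)}{x_*}\ge-1$, it follows that
\begin{equation}\label{eq:ray}
\dist(P_Eg(z),\R_+e)\le4/R.
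\end{equation}

\textit{Step 3: the first test.} Either $y$ was retained by a bisection test, or $y=x$, where $t(x)>1$ by \eqref{eq:inv}. In both cases $\chi(y)\ge\Phi(1)-0.01$. Likewise, either $y'$ was retained by a test, or $y'=y_J$. In the latter case, \eqref{eq:VI} with $Q_J=E\cap\B_R$ gives $\|P_Eg(y')\|\le2/R$, and so $t(y')<1$. In both cases $\chi(y')\le\Phi(1)+0.01$.

Consider the planar vector $\big(2\ip{g(z)}{e}/\sqrt\omega,\ \|P_{E^\perp}g(z)\|\big)$. As $1/K\le2/\sqrt\omega\le K$, its length is at least $1/(2K)$ by \eqref{eq:ray}, and its values at $y$ and $y'$ differ by at most $2K^2\delta$. Their directions thus differ by at most $8K^3\delta$. If $\vartheta\in[0,\pi]$ is its polar angle, then $\chi(z)=\Phi(\cot\vartheta)$, which is a $\frac12$-Lipschitz function of $\vartheta$. Hence $|\chi(y)-\chi(y')|\le0.01$. So $|\chi(y)-\Phi(1)|\le0.02$, and the first test is passed.

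\textit{Step 4: the other two tests.} We now know that $t(y)\ge0.8$, which implies $\|P_Eg(y)\|\ge1/(2K)$. Then \eqref{eq:ray} and \eqref{eq:cone} give
\[
\|g_E(y)-e\|\le16K^{-2},\qquad\ip{g_E(y)}{y}\le s+2K\eta=s+64K^{-2}.
\]
Replacing $g_E(y)$ by $e'$ changes the left-hand sides by at most $\delta$ and $R\delta$. So both tests are passed.
\end{proof}

Let $b_i=|\ip{g_{E^\perp}(y)}{x_*}|$, with $y$ and $E$ as in line 4 of iteration $i$, and let $b_i=0$ if this iteration is not reached. The number $b_i$ is determined \textit{before} $\xi_i$ is drawn.

\begin{lemma}\label{lem:rec}
Suppose that the current point $x$ is never a minimizer. Then \eqref{eq:inv} holds at every call of Algorithm \ref{alg:cand}. If the loop is completed with $k\ge1$ acceptances, then
\[
\sum_{i=1}^Nb_i^2\le9,\qquad v_f(x,x_*)\le12\alpha+\frac4{\sqrt k}\sum_{i=1}^N\xi_ib_i.
\]
\end{lemma}

\begin{proof}
The quantity $\ip{g_E(x)}{x}_+=\ip{g(x)}{x}_+/\|P_Eg(x)\|$ is initially zero and does not increase when $E$ grows. By the third test, an acceptance increases it by at most $1/K+2R\delta\le3/K$. Thus
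\begin{equation}\label{eq:pos}
\ip{g(x)}{x}\le\ip{g_E(x)}{x}_+\le3N/K\le\alpha/2.
\end{equation}

Let $E^\circ$ be the subspace just after the latest acceptance, or $\R p_0$ if there has been none. We claim that
\begin{equation}\label{eq:res}
\dist(g(x),E^\circ)\le\alpha\min\{1,3/\sqrt\omega\}.
\end{equation}
This holds initially, and together with \eqref{eq:pos} it implies \eqref{eq:inv}. Along with it we track
\[
Z=\sqrt\omega\,|\ip{g_{E^\circ}(x)}{x_*}|,
\]
whose initial value is at most $\alpha$.

Suppose that $y$ is accepted at iteration $i$. Let $x,E,\omega$ be the state before the update, and put $\widehat p_i=\dir p_i$ and $E'=E+\R p_i$. By Lemma \ref{lem:valid},
\[
g(y)=\cos\phi\;g_E(y)+\sin\phi\;g_{E^\perp}(y),\qquad 3/2\le\sqrt\omega\tan\phi\le3.
\]
The sine of the acute angle between $\widehat p_i$ and $g_{E^\perp}(y)$ is at most $\alpha$. Hence $\dist(g(y),E')\le\alpha\sin\phi$, and
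\[
g_{E'}(y)=\cos\phi'\;g_E(y)+\sin\phi'\;\widehat p_i,\qquad1\le\sqrt\omega\tan\phi'\le3.
\]
Any acute angle $\vartheta$ with $1\le\sqrt\omega\tan\vartheta\le3$ satisfies
\[
\sqrt{\omega+1}\cos\vartheta\le\sqrt\omega,\qquad\sqrt{\omega+1}\sin\vartheta\le3.
\]
For $\vartheta=\phi$, this proves \eqref{eq:res} for the new state. For $\vartheta=\phi'$, it gives
\[
Z_{\rm new}\le\sqrt\omega\,|\ip{g_E(y)}{x_*}|+3|\ip{\widehat p_i}{x_*}|.
\]
By the second test, $\|g_E(y)-g_E(x)\|\le3/K$. Let $G=E\cap(E^\circ)^\perp$. By \eqref{eq:res}, $g_E(x)$ is the sum of $\lambda g_{E^\circ}(x)$, with $0\le\lambda\le1$, and a vector of $G$ of length at most $3\alpha/\sqrt\omega$. Therefore
\begin{equation}\label{eq:Z}
Z_{\rm new}\le Z+3\alpha\|P_Gx_*\|+\frac{3\sqrt\omega}K+3|\ip{\widehat p_i}{x_*}|.
\end{equation}

The spaces $G$ of different acceptances are orthogonal, so the terms $\|P_Gx_*\|$ sum to at most $\sqrt k$. By Lemma \ref{lem:dir}(b), at an acceptance we have $3|\ip{\widehat p_i}{x_*}|\le4(b_i+N^{-1/2})$. Sum \eqref{eq:Z} and divide by the final value $\sqrt\omega\ge\sqrt k\ge1$:
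\[
|\ip{g_{E^\circ}(x)}{x_*}|\le4\alpha+\frac{3N}K+4\sqrt{\frac kN}+\frac4{\sqrt k}\sum_i\xi_ib_i.
\]
By \eqref{eq:pos} and \eqref{eq:res}, $v_f(x,x_*)$ exceeds the left-hand side by at most $3\alpha/2$. Since $k\le2\alpha^2N$ and $3N/K\le\alpha/2$, the bound on $v_f$ follows.

Finally, $b_i\le\frac32|\ip{\widehat p_i}{x_*}|+N^{-1/2}$ for every $i$, accepted or not. The vectors $\widehat p_i$ are orthonormal, so Bessel's inequality gives $(\sum b_i^2)^{1/2}\le5/2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $f:\R^n\to\R$ be $L$-smooth and strictly quasi-convex, let $\|x_*\|\le D$, and let \eqref{eq:gamma} hold. Then Problem \ref{prob} can be solved with
\[
\cO\left(nN+N^3\log^3\left(N+\frac{LD}\gamma\right)\right)
\]
comparisons in the worst case, where
\[
N=\Theta\left(\min\left\{\frac{D^2}{\beta\eps^2},\ \frac{D^4}{\eps^4}\,\frac{\log(1/\beta)}{\log(D/\eps)}\right\}\right).
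\]
Without \eqref{eq:gamma}, for any chosen $\gamma>0$, the output satisfies $v_f(\widehat x,x_*)\le\eps$ or $\|\nabla f(\widehat x)\|<\gamma$ with probability at least $1-\beta$.
\end{theorem}

\begin{proof}
We prove the last statement, which implies the first. Use the parameters \eqref{eq:param}, and Lemma \ref{lem:shift} with $\beta_0=\exp(-N)$. The rescaling multiplies $L/\gamma$ by $2D$, so $\log K=\cO(\log(N+LD/\gamma))$ in the original units.

If $N\ge n$, apply Lemma \ref{lem:solver} with $Q=\B_R\subset\R^n$. After $\cO(N^2\log^2K)$ queries, its output satisfies
\[
\|\nabla f(y)\|^2\le2L(f(y)-f(x_*))\le16L^2R^2\delta<\gamma^2.
\]

If $N<n$, run Algorithm \ref{alg:main}. Each call of Algorithm \ref{alg:cand} makes $\cO(\log K)$ bisection steps. Each step needs two vertices of the path and one estimate $\widehat\chi$. So all calls together use $\cO(N^3\log^3K)$ queries. Among the vectors $p_i$, at most $1+2\alpha^2N\le3\alpha^2N$ are computed with $a=\alpha$. So all $p_i$ together use $\cO(N(n+N\ell))$ queries. This proves the query bound.

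Consider an accurate run. All points of the path have value at most $f(x)$. Hence, if $x$ ever becomes a minimizer, the output is a minimizer too. Otherwise Lemmas \ref{lem:invalid} and \ref{lem:rec} apply, and an output in line 4 has gradient norm below $\gamma$. Let $k=\sum_{i\le N}\xi_i$, where we keep drawing the $\xi_i$ after a stop. By Chernoff's bounds,
\begin{equation}\label{eq:k}
\alpha^2N/2\le k\le2\alpha^2N
\end{equation}
except with probability $2\exp(-\alpha^2N/8)$. Then line 5 never stops the run, and it remains to treat completed runs.

Put $\widetilde b_i=b_i$ if $\sum_{j\le i}b_j^2\le9$, and $\widetilde b_i=0$ otherwise. The sum $S=\sum_i(\xi_i-\alpha^2)\widetilde b_i$ is a martingale sum with $\mathbb ES^2\le9\alpha^2$. Applying \eqref{eq:KS} conditionally at each step, with $(1-\alpha^2)/\alpha^2\ge1/\alpha$, we see that
\[
\mathbb E\exp\left(\lambda S-\frac{\lambda^2\sum_i\widetilde b_i^2}{4\log(1/\alpha)}\right)\le1.
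\]
As $\sum\widetilde b_i^2\le9$, Chebyshev's inequality and its exponential form give
\[
\mathbb P\big(S>\alpha^2\sqrt N\big)\le\min\left\{\frac9{\alpha^2N},\ \exp\left(-\frac{\alpha^4N\log(1/\alpha)}9\right)\right\}\le\frac\beta2.
\]
Outside this event, Lemma \ref{lem:rec} gives $\widetilde b_i=b_i$ and $\sum\xi_ib_i=S+\alpha^2\sum b_i\le4\alpha^2\sqrt N$. With \eqref{eq:k}, we conclude that
\[
v_f(x,x_*)\le12\alpha+\frac{4\sqrt2}{\alpha\sqrt N}\cdot4\alpha^2\sqrt N\le36\alpha.
\]
The other exceptional events have total probability at most $4\exp(-\alpha^2N/8)\le4\beta^6\le\beta/2$.
\end{proof}

Lemma \ref{lem:shift} also gives a bound that needs neither $L$ nor $\gamma$. It comes from the sign-based descent of \cite{Saha}.

\begin{theorem}\label{thm:free}
Let $f$ be differentiable and strictly quasi-convex, with a unique minimizer $x_*\in\B_D$. Then Problem \ref{prob} can be solved with $\cO(nD^2/(\beta\eps)^2)$ comparisons.
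\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:shift} with $\beta_0=\beta/2$. Put $x_1=0$ and $x_{k+1}=x_k-\lambda s_ku_k$, where $u_k$ is standard Gaussian and $s_k$ answers the sign query $(x_k,u_k)$. Given the $u_k$, there are finitely many possible iterates. So almost surely none is the shifted minimizer, and
\[
\mathbb E\|x_{k+1}-x_*\|^2=\mathbb E\|x_k-x_*\|^2-2\lambda\sqrt{2/\pi}\;\mathbb Ev_f(x_k,x_*)+\lambda^2n.
\]
Let $\lambda=2D/\sqrt{nT}$, and let $\widehat x$ be uniform among $x_1,\dots,x_T$. Summing gives $\mathbb Ev_f(\widehat x,x_*)\le D\sqrt{2\pi n/T}$. Choose $T$ so that this is at most $\beta\eps/2$, and apply Markov's inequality.
\end{proof}

\section{Lower bounds for quasi-convex optimization by comparisons}\label{sec:lower}

Both constructions use local smoothing, as in \cite{GN}. Let $F$ be convex and $1$-Lipschitz. Its Moreau envelope $f(x)=\min_z\{F(z)+\|x-z\|^2/(2\mu)\}$ is convex and $(1/\mu)$-smooth. The minimizing $z$, called the proximal point, is characterized by $(x-z)/\mu\in\partial F(z)$. Moreover,
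\begin{equation}\label{eq:prox}
\begin{gathered}
\nabla f(x)=(x-z)/\mu,\qquad\|x-z\|\le\mu,\\
\ip{\nabla f(x)}{x-x_*}\ge\ip{\nabla f(x)}{z-x_*}.
\end{gathered}
\end{equation}
Suppose that $F(x_*)=0$, that $F\ge\gamma\|\cdot-x_*\|$, and that $\mu\le\eps$. Then $x_*$ is the unique minimizer of $f$, and \eqref{eq:gamma} holds. Indeed, $v_f(x,x_*)>\eps$ forces $z\ne x_*$, and every subgradient of $F$ at such a point has norm at least $\gamma$. We call such an $f$ \textit{admissible} if also $\|x_*\|\le D$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\eps\le D/300$, $0<\beta<1/2$, $A=D/(\beta\eps)$ and $n\ge CA^4\log A$. Then there are $L,\gamma$ such that any randomized algorithm solving Problem \ref{prob} for all convex $L$-smooth functions that satisfy \eqref{eq:gamma} and have a unique minimizer, lying in $\B_D$, needs at least
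\[
c\,\frac{nD^2}{\beta^2\eps^2}
\]
comparisons in the worst case. If $\beta\ge1/4$, then $L$ and $\gamma$ depend only on $D$ and $\eps$.
\end{theorem}

\begin{proof}
The algorithm will have to locate a chain of small balls, each of which costs $\Omega(n)$ bits. Later balls are hidden by a variant of the wall function of \cite{Bubeck}. Until the chain is finished, the algorithm cannot tell which of $M$ further directions gives a large error.

\textit{The function.} Let $M$ be the largest integer below $1/(2\beta)$, so $M\ge1/(4\beta)$. Put
\[
\tau=\frac{32\eps}M,\quad J=\left\lfloor\frac{D^2}{40\tau^2}\right\rfloor,\quad d=n-M+1,\quad b=\lfloor d/4\rfloor,\quad T=bJ-1.
\]
Then $2M^2\le J\le A^2$, $J=\Theta(A^2)$ and $d\ge n/2$. We show that $T$ comparisons do not suffice.

Write $x=(y,u)$, where $y\in\R^d$, and $u\in\R^M$ has coordinates summing to zero. Let $r_m=M^{-1}\mathbf 1-e_m$, with $e_m$ the standard basis of $\R^M$. Draw independently uniform unit vectors $w_1,\dots,w_J\in\R^d$, uniform numbers $\zeta_1,\dots,\zeta_M\in[0,\tau/16]$, and a uniform index $l\in\{1,\dots,M\}$. Put
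\[
a_i=\tau(w_1+\dots+w_i),\qquad u_*=-2\eps r_l,\qquad x_*=(a_J,u_*).
\]
For $i\le j\le J$ and $\rho=1/(8(M+J))$, define
\begin{align*}
\psi(u)&=\max_m\{\ip{r_m}{u}+\zeta_m\},\\
S_{ij}&=\{s\in\R^d:\ \|s\|\le1,\ \ip{s}{w_k}\le1/(8J)\text{ for }i<k\le j\},\\
h_{ij}(x)&=\max_{s\in S_{ij}}\ip{s}{y-a_i}+\psi(u)-\tau/4,\\
F_j&=\max_{i\le j}\rho^ih_{ij},\qquad F=\max\{F_J,\ \rho^{J+1}\|\cdot-x_*\|\}.
\end{align*}
We have $\psi(u)\ge\|u\|/(2M)$. Also, for $s\in S_{iJ}$,
\begin{equation}\label{eq:atstar}
\ip{s}{a_J-a_i}\le\tau/8,\qquad\ip{r_m}{u_*}+\zeta_m\le\tau/8-2\eps\mathbf 1_{\{m=l\}}.
\end{equation}
In particular, $F(x_*)=0$. Let $\mu=\eps$ if $M=1$, and $\mu=2^{-T}\tau/(640M^2)$ otherwise. Let $f$ and $f_j$ be the envelopes of $F$ and $F_j$. If $\|a_J\|\le D/2$, then $f$ is admissible with $L=1/\mu$ and $\gamma=\rho^{J+1}$. For $\beta\ge1/4$ we have $M=1$, and these parameters do not depend on $n$.

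\textit{When $f$ agrees with $f_j$.} Let $z=(y_z,u_z)$ be the proximal point of $x=(y,u)$ for $F_j$. Then
\begin{equation}\label{eq:sub}
\nabla f_j(x)=\sum_i\lambda_i\rho^i(s_i,q_i).
\end{equation}
Here the $\lambda_i$ are convex weights on the indices active in $F_j(z)$, each $s_i\in S_{ij}$ attains the maximum in $h_{ij}(z)$, and $q_i\in\partial\psi(u_z)$. Choose this representation as a function of $x$, $\zeta$ and $w_1,\dots,w_j$ only. Call $x$ \textit{$j$-regular} if $\|y-a_j\|\ge0.6\tau$ and $s_i\in S_{iJ}$ for all these $i$.

Let $x$ be $j$-regular. Then $B=\|y_z-a_j\|+\psi(u_z)\ge\tau/2$, so $F_j(z)\ge\rho^jh_{jj}(z)\ge\rho^jB/2$. For $i>j$, we have
\[
h_{iJ}(z)\le B+J\tau,\qquad\|z-x_*\|\le2MB+J\tau+2\eps,
\]
and both bounds are at most $3(M+J)B$. So the corresponding pieces of $F$ are below $F_j(z)$ at $z$. For $i\le j$, we have $h_{iJ}\le h_{ij}$, with equality at $z$ for the active indices, attained at $s_i$. Hence $F(z)=F_j(z)$, and \eqref{eq:sub} is a subgradient of $F$ at $z$. It follows that $f(x)=f_j(x)$ and $\nabla f(x)=\nabla f_j(x)$.

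\textit{An auxiliary run.} Fix the randomness of the algorithm, and let ties be answered by $1$. We may assume that it makes exactly $T$ queries, and we count its output $\widehat x=(\widehat y,\widehat u)$ as query $T+1$. Split the queries into $J$ blocks of length $b$, and answer block $j$ according to $f_j$. This run does not depend on $l$, and its first $j$ blocks do not depend on $w_{j+1},\dots,w_J$. We use the spherical cap bound $\mathbb P(\ip{w_k}{s}>t)\le\exp(-dt^2/2)$, valid for $\|s\|\le1$ and $t>0$, and exclude four events.
\begin{enumerate}
\item For some $j$, a point of block $j$ has $\|y-a_j\|<0.6\tau$. Given $\zeta$ and $w_1,\dots,w_{j-1}$, the points of this block lie in a fixed set of size at most $2^{b+1}$. For each of them, the event requires $\ip{w_j}{\dir(y-a_{j-1})}>0.8$. The probability is at most $J2^{b+1}\exp(-0.32d)$.
\item For some $j$, a point of block $j$ has some $s_i\notin S_{iJ}$. The probability is at most $dJ^3\exp(-d/(128J^2))$.
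\item $\|a_J\|>D/2$. Since $\mathbb E\|a_J\|^2=J\tau^2$, the probability is at most $1/10$.
\item Two of the numbers $\ip{r_m}{\widehat u}+\zeta_m$ are within $2\mu$ of each other. This is impossible if $M=1$. Otherwise, as there are at most $2^T$ possible outputs, the probability is at most $2^TM^2\cdot64\mu/\tau=1/10$.
\end{enumerate}
For large $C$, with probability at least $1/2$, none of these events occurs. In that case, for every $l$, the function $f$ is admissible and the auxiliary run is the true run on $f$.

\textit{The error.} In the same case, at the proximal point $z$ of $\widehat x$, the maximum in $\psi$ is attained at a single index $m$, which does not depend on $l$. So $q_i=r_m$ in \eqref{eq:sub}, and $m=l$ with conditional probability $1/M$. If $m=l$, then \eqref{eq:atstar} and $h_{iJ}(z)>0$ give $\ip{(s_i,r_m)}{z-x_*}\ge2\eps$ for every active $i$. As $\|(s_i,r_m)\|\le\sqrt2$, \eqref{eq:prox} gives $v_f(\widehat x,x_*)\ge\sqrt2\,\eps$. By averaging, on some admissible $f$ the algorithm fails with probability at least $1/(2M)>\beta$.
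\end{proof}

Thus Theorem \ref{thm:free} is sharp in high dimension. The case $\beta=1/4$ shows that, for each fixed $\beta<1/2$, the leading term of Theorem \ref{thm:main} is sharp as well.

We close by explaining the fourth power in $N$. A \textit{span method} chooses points $y_k\in E_k=\operatorname{span}\{\nabla f(y_i):i<k\}$ and outputs $y_N$. It may use randomness, and it has free access to $f$ and $\nabla f$ on $E_k$. Algorithm \ref{alg:main} would be such a method if its estimates $p_i$ were exact. The following example modifies the classical chain function of \cite{NY}.

\begin{theorem}\label{thm:span}
Let $N\le n$ and $N<D^4/(4\eps^4)$. For every span method there is an admissible $f$, with $L$ and $\gamma$ independent of $n$, such that $v_f(y_N,x_*)>\eps$ with probability at least $1/N$.
\end{theorem}

\begin{proof}
Put $\tau=D/(4\sqrt N)$, $\tau_j=\tau(1-j/(2N))$, $\gamma=\tau/(13D)$ and $\mu=\min\{\eps,\tau/(8N)\}$. For $l$ uniform in $\{1,\dots,N\}$, let
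\[
x_*=2\tau\sum_{j\le N}e_j+\frac D2e_l,\qquad H(x)=\max\Big\{\|x\|-2D,\ \max_{j\le N}(\tau_j-x_j)\Big\}.
\]
The envelope $f$ of $F=\max\{H,\gamma\|\cdot-x_*\|\}$ is admissible.

Let $x$ be supported on the first $k<N$ coordinates, and let $\|z-x\|\le\mu$. Then $H(z)\ge\tau_{k+1}-\mu\ge\tau/4$, and the pieces with $j>k+1$ are inactive. Also $\gamma\|z-x_*\|\le\gamma(H(z)+3D)<H(z)$. So $f(x)$, $\nabla f(x)$ and the proximal point $z$ do not depend on $l$, and
\[
\frac{x-z}\mu=\nabla f(x)=c_0\dir z-\sum_{j\le k+1}c_je_j,
\]
with nonnegative weights on active pieces, chosen independently of $l$. This equation forces $z_j=0$ for $j>k+1$. So $\nabla f(x)$ is supported on the first $k+1$ coordinates. By induction, $y_N$ is supported on the first $N-1$ coordinates and is independent of $l$.

Take $x=y_N$ and $c=(c_1,\dots,c_N)$. With probability at least $1/N$, we have $c_l=\|c\|_\infty$. Active pieces are positive, so $c_j>0$ implies $z_j<\tau$, and $c_0>0$ implies $\|z\|>2D$. Using $\|c\|_1\|c\|_\infty\ge\|c\|^2$, we obtain
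\[
\ip{\nabla f(x)}{z-x_*}\ge c_0D+\tau\|c\|_1+\frac D2\|c\|_\infty\ge\sqrt{2\tau D}\,(c_0+\|c\|).
\]
By \eqref{eq:prox}, $v_f(y_N,x_*)\ge\sqrt{2\tau D}=D/(4N)^{1/4}>\eps$.
\end{proof}

Hence, for $\beta=(\eps/D)^r$ with any fixed $r\ge4$, span methods need $\Omega(D^4/\eps^4)$ iterations in high dimension. This is the order of $N$ in Theorem \ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{BK} D. Berend and A. Kontorovich, \textit{On the concentration of the missing mass}, Electron. Commun. Probab. 18 (2013).

\bibitem{Bubeck} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, \textit{Complexity of highly parallel non-smooth convex optimization}, NeurIPS, 2019.

\bibitem{Cai} H. Cai, D. McKenzie, W. Yin, and Z. Zhang, \textit{A one-bit, comparison-based gradient estimator}, arXiv:2010.02479.

\bibitem{G} A. V. Gasnikov, M. S. Alkousa, A. V. Lobanov, Y. V. Dorn, F. S. Stonyakin, I. A. Kuruzov, and S. R. Singh, \textit{On quasi-convex smooth optimization problems by a comparison oracle}, arXiv:2411.16745.

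\bibitem{Grunbaum} B. Gr\"unbaum, \textit{Partitions of mass-distributions and of convex bodies by hyperplanes}, Pacific J. Math. 10 (1960).

\bibitem{GN} C. Guzm\'an and A. Nemirovski, \textit{On lower complexity bounds for large-scale smooth convex optimization}, J. Complexity 31 (2015).

\bibitem{Hazan} E. Hazan, K. Y. Levy, and S. Shalev-Shwartz, \textit{Beyond convexity: stochastic quasi-convex optimization}, NeurIPS, 2015.

\bibitem{Karabag} M. O. Karabag, C. Neary, and U. Topcu, \textit{Smooth convex optimization using sub-zeroth-order oracles}, AAAI, 2021.

\bibitem{KS} M. Kearns and L. Saul, \textit{Large deviation methods for approximate probabilistic inference}, UAI, 1998.

\bibitem{NZ} G. Narkiss and M. Zibulevsky, \textit{Sequential subspace optimization method for large-scale unconstrained problems}, Technical report, Technion, 2005.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \textit{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

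\bibitem{Nesterov84} Yu. Nesterov, \textit{Minimization methods for nonsmooth convex and quasiconvex functions}, Matekon 29 (1984).

\bibitem{PV} Y. Plan and R. Vershynin, \textit{Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach}, IEEE Trans. Inform. Theory 59 (2013).

\bibitem{RM} P. Richt\'arik and A. Mahran, \textit{Near-optimal smooth convex optimization with a comparison oracle}, arXiv:2611.29533.

\bibitem{Saha} A. Saha, T. Koren, and Y. Mansour, \textit{Dueling convex optimization}, ICML, 2021.

\bibitem{SX} K. Scheinberg and Z. Xiong, \textit{Function-free optimization via comparison oracles}, arXiv:2604.26867.

\bibitem{Tao} X. Tao, C. Zhang, H. Wang, Y. Zhang, and T. Li, \textit{Gradient testing and estimation by comparisons}, arXiv:2405.11454 (revised version).

\bibitem{ZhangLi} C. Zhang and T. Li, \textit{Comparisons are all you need for optimizing smooth functions}, arXiv:2405.11454v1.

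\bibitem{ZZQL} H. Zhang, C. Zhang, Z. Qi, and Z. Lin, \textit{Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization}, arXiv:2607.16558.

\end{thebibliography}

\end{document}
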